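# Exact Solvability Criteria for the Regularized Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized proximal point algorithm with errors for a maximal monotone operator in a real Hilbert space, without assuming that the operator has a zero. Djafari Rouhani and Moradi showed that, for step sizes tending to infinity and a restricted class of anchoring weights, a zero exists exactly when the iterates are bounded. We find all parameter sequences and error tolerances for which this criterion is valid. We then prove a lower bound for each error-free iterate: up to absolute constants, its worst case over all maximal monotone operators lies between the fourth and the first power of its worst case over plane rotations. For errors whose accumulated size is bounded or of lower order than the largest iterate so far, this leads to a characterization of the parameters for which one bounded subsequence already implies the existence of a zero. For these parameters we also obtain the exact order of growth when there is no zero. The characterization is different in finite and in infinite dimensions. For convex minimization with bounded accumulated errors, we obtain a weaker necessary and sufficient condition.

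**Keywords** Maximal monotone operator · Proximal point algorithm · Resolvent operator · Solvability criterion · Hilbert space

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09 · 90C25

## 1 Introduction

Rockafellar [1] proved that the proximal point algorithm (PPA), with step sizes bounded away from zero and summable errors, generates a bounded sequence if and only if the operator has a zero. Xu [2] regularized the PPA by an anchor point in order to obtain strong convergence, and Wang and Cui [3] proved this convergence under mild conditions. Both papers assume that a zero exists. Criteria that decide this from the iterates were developed in [4–7]; see [8] for Hadamard spaces. The closest to our work is Theorem 3.2 of Djafari Rouhani and Moradi [7]. It requires the step sizes to tend to infinity, and its condition on the anchoring weights excludes the usual choice of weights tending to zero. To our knowledge, all previous criteria for the regularized PPA give only sufficient conditions on the parameters, and none of them gives the order of growth of the iterates.

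In this paper, we replace the solvability criterion of [7, Theorem 3.2] by exact and quantitative ones. First, we estimate the largest error-free iterate from both sides by a single resolvent. This determines all parameters and error tolerances for which boundedness is equivalent to solvability. Next, we ask when one bounded subsequence is enough. This is more delicate, because an isometry without fixed points can have recurrent orbits, as Edelstein [9] discovered (see also [10]). We show that plane rotations control the worst case of every individual iterate. This yields necessary and sufficient conditions in finite and in infinite dimensions, for a class of errors that may grow more slowly than the iterates. Finally, we apply the results to variational inequalities, and we settle the question for convex minimization with bounded accumulated errors. We do not revisit the convergence of the iterates when a zero exists.

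Our proofs use the classical technique of testing weighted averages against the graph of the operator, together with Kobayashi's inequality [11]. Our infinite-dimensional counterexamples adapt Edelstein's construction.

## 2 Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and let $T$ be a maximal monotone operator on $H$ with domain $D(T)$, range $R(T)$ and graph $G(T)$. We write $F:=T^{-1}(0)$ and $J_\lambda:=(I+\lambda T)^{-1}$. For a fixed $u\in H$, we put
$$r(\lambda):=\|u-J_\lambda u\|\quad(\lambda>0),\qquad r(0):=0 .$$
The following facts can be found in [12–14].

- The set $\overline{R(T)}$ is convex.
- On $]0,\infty[$, the function $r$ is nondecreasing and $r(\lambda)/\lambda$ is nonincreasing.
- As $\lambda\to0^+$, $r(\lambda)\to\operatorname{dist}(u,\overline{D(T)})$. As $\lambda\to\infty$, $r(\lambda)\to\operatorname{dist}(u,F)$, which is $+\infty$ if $F=\emptyset$.
- The operator $-T$ generates a semigroup $(S(s))_{s\ge0}$ of nonexpansive maps on $\overline{D(T)}$. If $(z,\alpha)\in G(T)$, then $s\mapsto S(s)z$ is $\|\alpha\|$-Lipschitz.

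Kobayashi's inequality [11, 14] states that, for $(z,\alpha)\in G(T)$, $s\ge0$ and $\lambda_1,\dots,\lambda_m>0$,
$$\|S(s)z-J_{\lambda_m}\cdots J_{\lambda_1}z\|\le\Big(\big(s-\textstyle\sum_j\lambda_j\big)^2+\sum_j\lambda_j^2\Big)^{1/2}\|\alpha\|. \tag{1}$$

The regularized PPA of [2] is
$$x_{n+1}=J_{c_n}\big((1-t_n)x_n+t_nu+e_n\big),\qquad n\ge0, \tag{2}$$
where $x_0,u,e_n\in H$ and $c_n>0$. We allow any $t_n\in[0,1]$. Theorem 3.2(i) of [7] assumes that $c_n\to\infty$, that $(e_n)$ is bounded, and that
$$\limsup_{m\to\infty}\sum_{k=1}^m(1-t_k)\cdots(1-t_m)<\infty. \tag{3}$$
It concludes that $F\neq\emptyset$ if and only if $(x_n)$ is bounded, if and only if $\liminf_n(\|x_n\|+\|x_{n+1}\|)<\infty$. Contrary to [7, Remark 3.3], condition (3) fails whenever $t_n\to0$, because any fixed number of final terms of the sum then tend to $1$.

## 3 Main Results

For $0\le m\le n$, we define
$$w_{m,n}:=\prod_{k=m}^{n-1}(1-t_k),\qquad \tau_{m,n}:=\sum_{k=m}^{n-1}w_{k+1,n}c_k,\qquad \tau_n:=\tau_{0,n},\qquad L_n:=\max_{k\le n}\tau_k .$$
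Thus $\tau_{n+1}=(1-t_n)\tau_n+c_n$, and (3) means that $\sup_n\sum_{k<n}w_{k+1,n}<\infty$. For $\beta>0$,
$$\sum_{k<n,\ w_{k+1,n}<\beta}w_{k+1,n}c_k\le\beta L_n, \tag{4}$$
since these indices form an initial segment $k<m$, and the sum equals $w_{m,n}\tau_m$.

We denote by $(u_n)$ the *exact sequence*, generated by (2) with $u_0=u$ and $e_n=0$. By nonexpansiveness,
$$\|x_n-u_n\|\le\varepsilon_n:=w_{0,n}\|x_0-u\|+\sum_{k<n}w_{k+1,n}\|e_k\|. \tag{5}$$
We call $\varepsilon_n$ the *accumulated error*. It is bounded if $\sum\|e_n\|<\infty$, if $\|e_n\|=O(t_n)$, or if (3) holds and $(e_n)$ is bounded.

In all proofs we translate $T$ so that $u=0$, and we write
$$y_k:=(1-t_k)u_k,\qquad a_k:=\frac{y_k-u_{k+1}}{c_k}\in Tu_{k+1},\qquad d_k:=t_k(1-t_k)\|u_k\|^2+c_k^2\|a_k\|^2,$$
$$\bar u_n:=\frac1{\tau_n}\sum_{k<n}w_{k+1,n}c_ku_{k+1},\qquad D_n:=\sum_{k<n}w_{k+1,n}d_k .$$

**Lemma 3.1** *Let $u=0$, $0\le m<n$ and $(z,\alpha)\in G(T)$. Then:*

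(a) *$\|u_n\|\le2\|z\|+\tau_n\|\alpha\|$. In particular, $\|u_n\|\le3r(\tau_n)$.*

(b) *$\|u_n\|^2+D_n+2\tau_n\langle\bar u_n-z,\alpha\rangle\le2\langle u_n,z\rangle$.*

(c) *$r(\tau_n)\le2\|\bar u_n\|$ and $D_n\le2\|\bar u_n\|\|u_n\|\le6r(L_n)\|u_n\|$.*

(d) *$r(\tau_{m,n})\le4\max_{m\le k\le n}\|u_k\|$.*

*Proof* (a) Since $z=J_{c_k}(z+c_k\alpha)$, we have
$$\|u_{k+1}-z\|\le(1-t_k)\|u_k-z\|+t_k\|z\|+c_k\|\alpha\|.$$
By induction, $\|u_n-z\|\le\|z\|+\tau_n\|\alpha\|$. For the last assertion, take $z=J_{\tau_n}0$ and $\alpha=-z/\tau_n$.

(b) Put $q_k:=\|u_k-z\|^2-\|z\|^2$. We have
$$\|u_{k+1}-z\|^2+c_k^2\|a_k\|^2=\|y_k-z\|^2-2c_k\langle u_{k+1}-z,a_k\rangle,$$
$$\|y_k-z\|^2-\|z\|^2=(1-t_k)q_k-t_k(1-t_k)\|u_k\|^2.$$
By monotonicity, $q_{k+1}+d_k+2c_k\langle u_{k+1}-z,\alpha\rangle\le(1-t_k)q_k$. Multiplying by $w_{k+1,n}$ and summing gives
$$q_n+\sum_{k=m}^{n-1}w_{k+1,n}\big(d_k+2c_k\langle u_{k+1}-z,\alpha\rangle\big)\le w_{m,n}q_m. \tag{6}$$
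For $m=0$, this is (b).

(c) With $z=J_{\tau_n}0$ and $\tau_n\alpha=-z$, part (b) gives $\|u_n-z\|^2+\|z\|^2\le2\langle\bar u_n,z\rangle$. This proves the first inequality. With $z=J_{\tau_n}(\bar u_n-u_n)$ and $\tau_n\alpha=\bar u_n-u_n-z$, it gives
$$\|u_n\|^2+D_n+2\|\bar u_n-z\|^2\le2\langle\bar u_n,u_n\rangle .$$
Finally, $\|\bar u_n\|\le3r(L_n)$ by (a).

(d) Let $A$ be the maximum in question, and take $z=J_{\tau_{m,n}}0$ and $\tau_{m,n}\alpha=-z$ in (6). We get $2\|z\|^2\le A^2+6A\|z\|$, and hence $\|z\|\le4A$. □

### 3.1 The Boundedness Criterion

The first theorem needs no standing assumption on the parameters.

**Theorem 3.1** *The following statements hold.*

(i) *For every $n$,*
$$\tfrac12\,r(L_n)\le\max_{k\le n}\|u_k-u\|\le3\,r(L_n).$$

(ii) *Let $(\eta_n)\subset[0,\infty[$. The equivalence "$F\ne\emptyset$ if and only if $(x_n)$ is bounded" holds for all $T,x_0,u$ and all errors with $\|e_n\|\le\eta_n$, if and only if*
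$$\sup_n\tau_n=\infty\quad\text{and}\quad\sup_n\sum_{k<n}w_{k+1,n}\eta_k<\infty .$$
*In particular, it holds for all $T,x_0,u$ and all bounded errors if and only if (3) holds and $\sup_nc_n=\infty$.*

(iii) *If $(\varepsilon_n)$ is bounded and $\tau_{m_j,n_j}\to\infty$ for some indices $m_j<n_j$, then $F\ne\emptyset$ if and only if $\liminf_j\max_{m_j\le k\le n_j}\|x_k\|<\infty$.*

(iv) *If $\tau_n\to\infty$ and $\varepsilon_n/\tau_n\to0$, then $(u-x_n)/\tau_n$ converges strongly to the element $v$ of least norm of $\overline{R(T)}$.*

*Proof* (i) The upper bound follows from Lemma 3.1(a). For the lower bound, apply Lemma 3.1(c) at an index $m\le n$ with $\tau_m=L_n$.

(ii) Sufficiency follows from (i) and (5), because $r$ is bounded exactly when $F\ne\emptyset$. For necessity, let $e$ be a unit vector and $x_0=u=0$. The constant operator $T\equiv e$ has no zero, and $u_n=-\tau_ne$. Hence $(\tau_n)$ must be unbounded. For $T\equiv0$ and $e_n=\eta_ne$, we have $\|x_n\|=\sum_{k<n}w_{k+1,n}\eta_k$, so these sums must be bounded. For the last assertion, take $(\eta_n)$ constant. Under (3), we have $c_{n-1}\le\tau_n\le C\max_{k<n}c_k$.

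(iii) This follows from (5) and Lemma 3.1(a), (d).

(iv) We have $-u_n/\tau_n=\tau_n^{-1}\sum_{k<n}w_{k+1,n}c_ka_k\in\overline{R(T)}$. Lemma 3.1(a) gives $\limsup_n\|u_n\|/\tau_n\le\|v\|$. It remains to use (5) and the inequality $\|y-v\|^2\le\|y\|^2-\|v\|^2$ for $y\in\overline{R(T)}$. □

**Remark 3.1** Since $\tau_{n,n+1}=c_n$, parts (ii) and (iii) contain [7, Theorem 3.2(i)]. Part (i) is an anchored, discrete version of the classical comparison between a semigroup and its resolvent. Part (iv) is the analogue for (2) of results of Pazy [15] for Picard iterates and of Park and Ryu [16] for Halpern iterates. Unlike (iv), part (i) gives the order of growth also when $v=0$.

### 3.2 A Lower Bound for Each Iterate

For complex $\zeta$ with $\operatorname{Re}\zeta\ge0$, we define
$$\phi_0(\zeta):=1,\qquad\phi_{n+1}(\zeta):=\frac{(1-t_n)\phi_n(\zeta)+t_n}{1+c_n\zeta}.$$
Identify $\mathbb R^2$ with $\mathbb C$. For $\omega>0$, the rotation field $Tx=i\omega(x-1)$ and the anchor $u=0$ give
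$$u_n=1-\phi_n(i\omega),\qquad r(\lambda)=\lambda\omega\,(1+\lambda^2\omega^2)^{-1/2}. \tag{7}$$

We use a probabilistic representation of $\phi_n$. For $n\ge1$, let $K\in\{0,\dots,n-1\}$ be a random index with $\mathbb P(K\le k)=w_{k+1,n}$. Let $E_0,E_1,\dots$ be independent exponential variables of mean $1$, independent of $K$. Put
$$\theta_n:=\sum_{j=K}^{n-1}c_jE_j,\qquad\theta_0:=0.$$
Then $\theta_{n+1}$ is distributed as $\theta_n+c_nE_n$ with probability $1-t_n$, and as $c_nE_n$ with probability $t_n$. Hence $\mathbb Ee^{-\zeta\theta_n}=\phi_n(\zeta)$, $\mathbb E\theta_n=\tau_n$ and $\mathbb E\theta_{n+1}^2=(1-t_n)\mathbb E\theta_n^2+2c_n\tau_{n+1}$. It follows that
$$\mathbb E\theta_n^2\le2L_n\tau_n,\qquad\tau_n\omega(1-L_n\omega)\le|1-\phi_n(i\omega)|\le\tau_n\omega\quad(\omega>0), \tag{8}$$
where the lower bound comes from $\sin x\ge x-x^2/2$ for $x\ge0$.

The next theorem transfers a lower bound from rotations to all maximal monotone operators.

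**Theorem 3.2** *There is an absolute constant $C_0\ge1$ such that the following statements hold for all parameters and all $n\ge1$.*

(i) *Let $\lambda>0$ and $0<\delta\le1$, and suppose that*
$$|1-\phi_n(i\omega)|\ge\delta\min\{1,L_n\omega\}\quad\text{for }0<\omega\le1/\lambda. \tag{9}$$
*Then, for every $T$ and $u$,*
$$r(L_n)\le C_0\big(\delta^{-4}\|u_n-u\|+\delta^{-1}r(\lambda)\big).$$

(ii) *Let $\gamma_n:=\inf_{\omega>0}|1-\phi_n(i\omega)|/\min\{1,L_n\omega\}$. If $\dim H\ge2$, then*
$$\frac{\gamma_n^4}{2C_0}\le\inf_{T,\ u\notin F}\frac{\|u_n-u\|}{r(L_n)}\le\sqrt2\,\gamma_n .$$

*Proof* (i) Write $L=L_n$, $\tau=\tau_n$, $\theta=\theta_n$, $R=r(L)$ and $M=\|u_n\|$. Note that $M\le3R$. The symbol $\lesssim$ denotes an inequality up to an absolute constant. We may assume that $\lambda<L$, since otherwise $R\le r(\lambda)$. By (8) and (9) with $\omega$ small, $\delta L\le\tau$.

The plan is to show that a small iterate forces an orbit of the semigroup to return close to its starting point, and that (9) prevents such returns.

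*Step 1: Removing the anchor.* Put $P_k:=J_{c_{n-1}}\cdots J_{c_k}$ and $b_k:=P_k0$. We have $u_n=P_{n-1}y_{n-1}$ and $P_{j-1}y_{j-1}=P_ju_j$. Therefore
$$\|b_k-u_n\|\le\|y_k\|+\sum_{j=k+1}^{n-1}t_j\|u_j\|.$$
Take $k=K$. We have $y_0=0$ and $\mathbb P(K=j)=t_jw_{j+1,n}$ for $j\ge1$. So the expectation of the last sum is
$$\sum_{j=1}^{n-1}t_jw_{j,n}\|u_j\|=\mathbb E\|y_K\|.$$
Moreover, $\mathbb E\|y_K\|^2\le D_n\le6MR$ by Lemma 3.1(c). Hence
$$\mathbb E\|b_K\|\le M+2\sqrt{6MR}\lesssim\sqrt{MR}. \tag{10}$$

*Step 2: Passing to the semigroup.* Put $s_k:=\sum_{j=k}^{n-1}c_j$ and $\sigma_k^2:=\sum_{j=k}^{n-1}c_j^2$. The point $b_k$ is the last term of the exact sequence with zero anchoring weights and step sizes $c_k,\dots,c_{n-1}$. Let $\alpha_k\in Tb_k$ be the last residual of this sequence.

When the weights vanish, consecutive residuals $a,a'$ satisfy $\langle a'-a,a'\rangle\le0$ by monotonicity. Their norms are therefore nonincreasing. Lemma 3.1(c), applied to this sequence, gives
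$$\sigma_k^2\|\alpha_k\|^2\le6r(s_k)\|b_k\|.$$
Since $r(s)\le(1+s/L)R$ and $\mathbb Es_K=\tau\le L$, we have $\mathbb E\,r(s_K)\le2R$. The Cauchy–Schwarz inequality and (10) yield
$$\mathbb E\,\sigma_K\|\alpha_K\|\lesssim M^{1/4}R^{3/4}.$$

Let $z(s):=S(s)J_\lambda0$ and $d(s):=\|z(s)-z(0)\|$. Then $\|z(0)\|=r(\lambda)$, and $z$ is Lipschitz with constant $r(\lambda)/\lambda$. Inserting the points $S(s)b_k$, $P_kb_k$ and $b_k=P_k0$ between $z(s)$ and $z(0)$, and using (1), we obtain
$$d(s)\le3\|b_k\|+2r(\lambda)+\big((s-s_k)^2+\sigma_k^2\big)^{1/2}\|\alpha_k\|.$$
Given $K=k$, the variable $\theta$ has mean $s_k$ and variance $\sigma_k^2$. Consequently,
$$\mu:=\mathbb E\,d(\theta)\lesssim M^{1/4}R^{3/4}+r(\lambda). \tag{11}$$

*Step 3: An approximate period.* The function $h\mapsto\|z(h+s)-z(h)\|$ is nonincreasing, so $d$ is subadditive. Let $\rho:=\max_{0\le s\le L}d(s)=d(s^*)$, with $s^*\in[0,L]$. Apply Theorem 3.1(i) with anchor $z(0)$, zero weights and $m$ steps of size $L/m$. Letting $m\to\infty$ and using (1), we get $\|J_Lz(0)-z(0)\|\le2\rho$. Hence
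$$R\le2\rho+2r(\lambda). \tag{12}$$

By (8), $\mathbb E[\theta;\,\theta<4L]\ge\tau/2$. So there is $p\in\,]0,4L[$ with $d(p)\le2\mu p/\tau$, since otherwise $\mathbb E\,d(\theta)>\mu$. Put
$$A:=144,\qquad\Lambda:=A\tau/\delta\ge AL,\qquad\eta:=6A\mu/\delta,\qquad Z:=4\rho+\eta .$$
By subadditivity, $d\le4\rho$ on $[0,4L]$, and $d(jp)\le\eta$ for every integer $j\ge0$ with $jp\le3\Lambda$. We claim that
$$d(h)\le Z,\qquad\|z(h+s^*)-z(h)\|\ge\rho-2\eta\qquad(0\le h\le2\Lambda). \tag{13}$$
For the first inequality, write $h=jp+s$ with $0\le s<p$. For the second, choose $jp\in[h,3\Lambda]$. Then
$$\|z(h+s^*)-z(h)\|\ge\|z(jp+s^*)-z(jp)\|\ge d(s^*)-2d(jp).$$

*Step 4: The Fourier estimate.* Let $\chi(h):=\max\{0,1-|h-\Lambda|/\Lambda\}$. Define $g(h):=\chi(h)(z(h)-z(0))$ on $[0,2\Lambda]$, and $g:=0$ elsewhere. Let $\|\cdot\|_*$ denote the norm of $L^2(\mathbb R,dh/\Lambda;H)$.

Let $s\ge0$. If $h$ and $h+s$ both lie in $[0,2\Lambda]$, then
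$$g(h+s)-g(h)=\chi(h)\big(z(h+s)-z(h)\big)+\big(\chi(h+s)-\chi(h)\big)\big(z(h+s)-z(0)\big). \tag{14}$$
If only one of them does, then $\chi\le s/\Lambda$ at that point. In both cases, (13) gives $\|g(h+s)-g(h)\|\le d(s)+sZ/\Lambda$. This difference vanishes outside a set of length $4\Lambda$, so
$$\|g(\cdot+s)-g\|_*\le2d(s)+2sZ/\Lambda .$$
Taking the expectation at $s=\theta$, and also dividing by $s$ and letting $s\to0$, we find
$$\|g-\mathbb Eg(\cdot+\theta)\|_*\le2\mu+2\delta Z/A,\qquad\lambda\|g'\|_*\le2r(\lambda)+2Z/A .$$

By (9), and since $\phi_n(-i\omega)=\overline{\phi_n(i\omega)}$, every real $\omega$ satisfies
$$|e^{i\omega s^*}-1|\le\tfrac2\delta\,|1-\mathbb Ee^{i\omega\theta}|+2\lambda|\omega| .$$
Plancherel's theorem in the complexification of $H$ now gives
$$\|g(\cdot+s^*)-g\|_*\le4\mu/\delta+4r(\lambda)+8Z/A .$$
On the other hand, $\chi\ge1/2$ on $[\Lambda/2,3\Lambda/2]$. On this interval, (13) and (14) give
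$$\|g(h+s^*)-g(h)\|\ge\rho/2-\eta-Z/A.$$
The interval has length $\Lambda$. Therefore
$$\rho/2\le\eta+4\mu/\delta+4r(\lambda)+9(4\rho+\eta)/A .$$
As $A=144$, this shows that $\rho\lesssim\mu/\delta+r(\lambda)$. By (11) and (12),
$$R\lesssim\delta^{-1}\big(M^{1/4}R^{3/4}+r(\lambda)\big),$$
and Young's inequality completes the proof of (i).

(ii) The upper bound follows from (7), after extending the rotation field by zero on the orthogonal complement of a plane. For the lower bound, we may assume that $\gamma_n>0$. By (8), $\gamma_n\le1$. Apply (i) with $\delta=\gamma_n$ and let $\lambda\to0^+$. Then $r(\lambda)\to\operatorname{dist}(u,\overline{D(T)})\le\|u_n-u\|$, which gives the result. □

### 3.3 The Subsequence Criterion

We call the errors *subordinate* if there are $C\ge0$ and $\delta_n\to0$ such that
$$\varepsilon_n\le C+\delta_n\max_{k\le n}\|x_k\| .$$
This includes all errors with $(\varepsilon_n)$ bounded. When $\sum t_n=\infty$, it also includes relative errors $\|e_n\|\le\eta_nt_n\|x_n\|$ with $\eta_n\to0$.

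We say that the parameters $(t_n,c_n)$ are *decisive on $H$* if, for all $T,x_0,u$ and all subordinate errors,
$$F\ne\emptyset\iff(x_n)\text{ is bounded}\iff\liminf_{n\to\infty}\|x_n\|<\infty .$$
Consider the following two conditions.

**(D1)** $\tau_n\to\infty$ and $\liminf_n\tau_n/L_n>0$.

**(D2)** There is $\delta>0$ such that, for all large $n$, $|1-\phi_n(i\omega)|\ge\delta$ whenever $1/(2L_n)\le\omega\le\delta$.

**Theorem 3.3** *The following statements hold.*

(i) *If $\dim H<\infty$, the parameters are decisive on $H$ if and only if (D1) holds.*

(ii) *If $\dim H=\infty$, they are decisive on $H$ if and only if (D1) and (D2) hold.*

(iii) *If the parameters are decisive on $H$, the errors are subordinate and $F=\emptyset$, then*
$$0<\liminf_{n\to\infty}\frac{\|x_n\|}{r(\tau_n)}\le\limsup_{n\to\infty}\frac{\|x_n\|}{r(\tau_n)}\le3 .$$

*Proof* Write $R_n:=r(L_n)$ and $X_n:=\max_{k\le n}\|x_k\|$.

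*Sufficiency and the growth estimate.* For subordinate errors, there is $C'$ with $\varepsilon_k\le C'+X_k/2$ for all $k$. By (5) and Theorem 3.1(i), $X_n\le2C'+6R_n$. If $F\ne\emptyset$, then $(x_n)$ is therefore bounded.

Suppose that $F=\emptyset$. Then $R_n\to\infty$ and $\varepsilon_n=o(R_n)$. Also, $(\tau_n/L_n)R_n\le r(\tau_n)\le R_n$. In view of (D1), (5) and Lemma 3.1(a), it suffices to prove that
$$\liminf_{n\to\infty}\|u_n\|/R_n>0. \tag{15}$$

Assume first that (D1) and (D2) hold. By (8), $|1-\phi_n(i\omega)|\ge\tau_n\omega/2$ for $\omega\le1/(2L_n)$. Hence (9) holds for all large $n$, with constants $\delta$ and $\lambda$ independent of $n$. Theorem 3.2(i) gives (15).

Assume next that (D1) holds and $\dim H<\infty$. Suppose that $\|u_n\|=o(R_n)$ along a subsequence. By Lemma 3.1, $r(\tau_n)/2\le\|\bar u_n\|\le3R_n$. Along a further subsequence, we thus have $\bar u_n/R_n\to\xi\ne0$. Dividing Lemma 3.1(b) by $\tau_nR_n$ and passing to the limit shows that $\langle\xi,\alpha\rangle\le0$ for all $\alpha\in R(T)$. Hence $\langle u_{k+1},\xi\rangle\ge(1-t_k)\langle u_k,\xi\rangle$ for every $k$, and so
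$$w_{k,n}\langle u_k,\xi\rangle\le\|u_n\|\|\xi\|\qquad(k\le n).$$
For $\beta>0$, split the sum defining $\bar u_n$ according to whether $w_{k+1,n}\ge\beta$. By (4),
$$\langle\bar u_n,\xi\rangle\le\|\xi\|\big(\|u_n\|/\beta+3R_n\beta L_n/\tau_n\big).$$
Divide by $R_n$, pass to the limit along the subsequence, and let $\beta\to0$. This gives $\xi=0$, a contradiction. So (15) holds.

*Necessity.* By Theorem 3.1(ii), decisive parameters satisfy $L_n\to\infty$. We use the following observation. Suppose that $T$ has no zero, that $\alpha\in T0$, and that for $u=0$
$$\|y_{n-1}\|+c_{n-1}=o(R_n)\quad\text{along a subsequence}. \tag{16}$$
Then the parameters are not decisive.

To see this, let $x_0=0$. We choose indices $n_1<n_2<\cdots$ from this subsequence, and set all errors equal to zero except
$$e_{n_j-1}:=c_{n_j-1}\alpha-(1-t_{n_j-1})x_{n_j-1}.$$
Then $x_{n_j}=0$. At each stage, we take $n_j$ so large that
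$$\|y_{n_j-1}\|+c_{n_j-1}\|\alpha\|+2\sum_{l<j}\|e_{n_l-1}\|\le R_{n_j}/j .$$
By (5), $\sum_{l\le j}\|e_{n_l-1}\|\le R_{n_j}/j$. Hence $\max_{k\le n}\varepsilon_k=o(R_n)$. Theorem 3.1(i) gives $X_n\ge R_n/4$ for large $n$, so the errors are subordinate. This proves the observation.

If (D1) fails, then $\liminf_n\tau_n/L_n=0$. For $T\equiv\alpha$ with $\|\alpha\|=1$, we have $R_n=L_n$ and $\|y_{n-1}\|+c_{n-1}=\tau_n$. Thus (16) holds.

Finally, suppose that $\dim H=\infty$ and (D2) fails. Then there are $n_j\to\infty$ and $\omega_j\to0$ with
$$L_{n_j}\omega_j\ge1/2,\qquad\phi_{n_j}(i\omega_j)\to1.$$
Since $|\phi_n(i\omega)|^2(1+c_{n-1}^2\omega^2)\le1$, we also have $c_{n_j-1}\omega_j\to0$. We thin out these sequences inductively, with $n_0:=0$. At stage $j\ge1$, we put $\beta_j:=2^{-j}/(1+L_{n_{j-1}})$. We then choose the pair $(n_j,\omega_j)$ so far out that
$$\rho_j:=\beta_j/\omega_j\ge j\Big(1+c_{n_j-1}+\sum_{l<j}\rho_l\Big).$$

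Identify a closed subspace of $H$ with $\ell^2(\mathbb C)$, regarded as a real space. Define $(Tx)_l:=i\omega_lx_l-i\beta_l$ on this subspace, with zero component on its orthogonal complement. This is a bounded skew-adjoint operator plus a constant, so it is maximal monotone. It has no zero, because $(\rho_l)\notin\ell^2$.

By (7), the coordinates of $u_n$ are $\rho_l(1-\phi_n(i\omega_l))$. Hence $\|Tu_n\|\le\sum_l\beta_l\le1$. Using (8) for $l>j$, we get
$$\|u_{n_j}\|\le2\sum_{l<j}\rho_l+\rho_j|1-\phi_{n_j}(i\omega_j)|+\tau_{n_j}\sum_{l>j}\beta_l=o(\rho_j).$$
It follows that
$$\|y_{n_j-1}\|+c_{n_j-1}\le\|u_{n_j}\|+2c_{n_j-1}=o(\rho_j).$$
On the other hand, (7) gives $R_{n_j}\ge\rho_j/\sqrt5$. So (16) holds, and the proof is complete. □

The next corollary gives conditions that are easy to check.

**Corollary 3.1** *The parameters are decisive on every Hilbert space in each of the following cases.*

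(a) *Conditions (3) and (D1) hold.*

(b) *All $t_n$ are positive, $\tau_n\to\infty$, and there is $C$ with $\max_{k<n}c_k/t_k\le C\tau_n$ for all $n\ge1$. In this case, $r(\tau_n)\le4C\|u_n-u\|$.*

*Proof* (a) Let $N:=\sup_n\sum_{k<n}w_{k+1,n}$, and choose $\beta>0$ with $\tau_n\ge2\beta L_n$ for large $n$. At most $N/\beta$ indices satisfy $w_{k+1,n}\ge\beta$. By (4), one of them also satisfies $c_k\ge\beta^2L_n/N$. Since $\mathbb P(K\le k)\ge\beta$, we have
$$|\phi_n(i\omega)|\le1-\beta+\beta(1+c_k^2\omega^2)^{-1/2},$$
which gives (D2).

(b) The recursion for $\tau_n$ gives $L_n\le\max_{k<n}c_k/t_k$, so (D1) holds. By convexity,
$$t_k\|u_{k+1}\|^2\le t_k\big((1-t_k)\|u_k\|+c_k\|a_k\|\big)^2\le d_k.$$
The Cauchy–Schwarz inequality and Lemma 3.1(c) give
$$\|\bar u_n\|^2\le\tau_n^{-2}\Big(\sum_{k<n}w_{k+1,n}c_k^2/t_k\Big)D_n\le2C\|\bar u_n\|\|u_n\|.$$
Hence $r(\tau_n)\le2\|\bar u_n\|\le4C\|u_n\|$. Applying this to the rotations in (7) gives (D2). □

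**Remark 3.2** Case (b) covers $t_n=a(n+1)^{-p}$ and $c_n=b(n+1)^q$, where $0<a\le1$, $b>0$, $0\le p\le1$ and $p+q>0$. Indeed, the last $\lceil n^p/2\rceil$ terms of $\tau_n$ have weights bounded away from zero, so $\tau_n$ has order $n^{p+q}$. For these parameters and subordinate errors, either $F\ne\emptyset$, or $\|x_n\|$ tends to infinity with exact order $r(n^{p+q})$. Both $t_n$ and $c_n$ may tend to zero.

The following example shows that (D1) is not sufficient in infinite dimensions, even without errors.

**Example 3.1** Let $p_j:=2^{j^2}$ and $m_j:=4^jp_j^2$ for $j\ge1$. Divide the indices into consecutive blocks of lengths $m_j$. In block $j$, let $c_n:=2\pi p_j/m_j$. Let $t_n:=1/(j+1)$ at the first index of the block, and $t_n:=0$ at the others. Then $t_n\to0$ and $\sum t_n=\infty$.

After steps of total size $s>0$ in block $j\ge2$, we have $\tau_n\ge\pi p_{j-1}+s$ and $L_n\le4\pi p_{j-1}+s$. So (D1) holds.

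On $\ell^2(\mathbb C)$, the operator $(Tx)_l:=i(x_l-1)/p_l$ is maximal monotone and has no zero. Let $u=0$. The point $S(s)0$ has coordinates $1-e^{-is/p_l}$, so $\|S(2\pi p_j)0\|\le2\pi4^{-j}$. Since $\|T0\|\le1$, inequality (1) shows that block $j$ increases $\|u_n\|$ by at most $2\pi(4^{-j}+2^{-j})$ in total. Thus $(u_n)$ is bounded along the ends of the blocks.

## 4 Applications

### 4.1 Applications to Optimization

Let $f:H\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $T=\partial f$, so that $F=\operatorname{argmin}f$. For these operators, the relevant values of $\phi_n$ are those on the real axis.

**Theorem 4.1** *The following statements hold.*

(i) *For all parameters, all $n$ and all $\lambda>0$,*
$$\|u_n-u\|\ge\tfrac14\big(1-\phi_n(1/\lambda)\big)\,r(\lambda).$$

(ii) *The equivalences*
$$\operatorname{argmin}f\ne\emptyset\iff(x_n)\text{ is bounded}\iff\liminf_{n\to\infty}\|x_n\|<\infty$$
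*hold for all $f,x_0,u$ and all errors with $(\varepsilon_n)$ bounded, if and only if*
$$\inf_{\zeta>0}\ \sup_{n\in N}\big(1-\phi_n(\zeta)\big)>0\quad\text{for every infinite set }N\subseteq\mathbb N. \tag{17}$$

*Proof* (i) Let $z:=J_\lambda0$. We may assume that $r:=\|z\|>0$. The convex set $B:=\{f\le f(z)\}$ is invariant under all resolvents. By induction, $\operatorname{dist}(u_k,B)\le r$ for all $k$.

Let $f_\lambda$ be the Moreau envelope of $f$. It is convex and satisfies $f_\lambda\le f$, $\nabla f_\lambda=(I-J_\lambda)/\lambda$ and $f_\lambda(0)=f(z)+r^2/(2\lambda)$. Put
$$\ell_k:=\frac{2\lambda}{r^2}\big(f_\lambda(u_k)-f(z)\big),\qquad g_k:=\nabla f_\lambda(u_{k+1}),\qquad G_k:=\frac{\lambda\|g_k\|}{r} .$$
Since $f_\lambda\le f(z)$ on $B$, convexity gives $\ell_{k+1}\le2G_k$. Since $g_k\in T(u_{k+1}-\lambda g_k)$, monotonicity gives $\langle a_k,g_k\rangle\ge\|g_k\|^2$. Therefore
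$$f_\lambda(u_{k+1})+c_k\|g_k\|^2\le f_\lambda(y_k)\le(1-t_k)f_\lambda(u_k)+t_kf_\lambda(0),$$
that is, $\ell_{k+1}+2(c_k/\lambda)G_k^2\le(1-t_k)\ell_k+t_k$. Using $2G_k^2\ge2G_k-\frac12\ge\ell_{k+1}-\frac12$, we get
$$(1+c_k/\lambda)(2\ell_{k+1}-1)\le(1-t_k)(2\ell_k-1)+t_k .$$
As $\ell_0=1$, it follows that $2\ell_n-1\le\phi_n(1/\lambda)$. The gradient inequality at $0$ gives $\ell_n\ge1-2\|u_n\|/r$, and (i) follows.

(ii) If $f$ has a minimizer, then $(x_n)$ is bounded by (5) and Theorem 3.1(i). Suppose that $f$ has no minimizer and that $(x_n)$ is bounded on an infinite set $N$. Since $r(\lambda)\to\infty$, part (i) shows that (17) fails.

Conversely, suppose that (17) fails for some $N$. The functions $1-\phi_n$ are nondecreasing on $]0,\infty[$. So we can choose $\zeta_1>\zeta_2>\cdots$ with $0<\zeta_j\le2^{-j}$ and $1-\phi_n(\zeta_j)\le2^{-j}$ for all $n\in N$. The numbers $Y_n:=\sum_j(1-\phi_n(\zeta_j))$ satisfy $0\le Y_n\le\tau_n$, and $Y_n\le1$ on $N$. Moreover,
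$$Y_{k+1}=(1-t_k)Y_k+c_k\sum_j\zeta_j\phi_{k+1}(\zeta_j).$$
Choose an integer $m\ge2$ with $m-2\le Y_{k+1}\le m-1$. Then $\sum_{j\le m}\phi_{k+1}(\zeta_j)\ge1$, so the last sum is at least $\zeta_m$.

Let $g:\mathbb R\to\,]0,\infty[$ be continuous and nonincreasing, with $g(m-2)=\zeta_m$ for all $m\ge2$. We have shown that
$$Y_{k+1}-c_kg(Y_{k+1})\ge(1-t_k)Y_k.$$
The convex function $f(x):=-\int_0^xg$ on $\mathbb R$ has no minimizer. Its exact sequence satisfies $u_{k+1}-c_kg(u_{k+1})=(1-t_k)u_k$. Since $x\mapsto x-c_kg(x)$ is increasing, induction gives $0\le u_n\le Y_n$. Hence $(u_n)$ is bounded on $N$. For general $H$, compose $f$ with $\langle\cdot,e\rangle$, where $e$ is a unit vector. □

**Remark 4.1** Condition (17) holds if $\sum c_n=\infty$ and $t_n/c_n\to0$. In that case, the inequality $\phi_{n+1}(\zeta)\le(\phi_n(\zeta)+t_n)/(1+c_n\zeta)$ gives $\phi_n(\zeta)\to0$ for every $\zeta>0$. In particular, under the hypotheses of [7, Theorem 3.2(i)], the iterates tend to infinity in norm whenever $f$ has no minimizer.

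Condition (17) also follows from (D1), because (8) and $1-e^{-x}\ge x-x^2/2$ give $1-\phi_n(1/(2L_n))\ge\tau_n/(4L_n)$. Example 3.1 therefore shows that Theorem 4.1 does not extend to all maximal monotone operators.

### 4.2 Applications to Variational Inequalities

Let $D\subseteq H$ be nonempty, closed and convex, with normal cone operator $N_D$. Let $T_0:D\to H$ be monotone and hemicontinuous. Then $T:=T_0+N_D$ is maximal monotone [17]. Its zeros are the points $z\in D$ such that $\langle T_0z,y-z\rangle\ge0$ for all $y\in D$.

**Theorem 4.2** *Let $(x_n)$ be generated by (2) for this operator, with subordinate errors. Assume (D1), and also (D2) if $\dim H=\infty$. If the variational inequality has a solution, then $(x_n)$ is bounded, and every solution $z$ satisfies $2\|z-u\|\ge\|x_n-u\|-\varepsilon_n$ for all $n$. Otherwise, $\|x_n\|\to\infty$ with exact order $r(\tau_n)$.*

*Proof* Apply Theorem 3.3, together with (5) and Lemma 3.1(a) for $\alpha=0$. □

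## 5 Conclusions

We determined all parameters and error tolerances for which boundedness of the regularized PPA is equivalent to the existence of a zero. We also characterized the parameters for which one bounded subsequence suffices. We did this for general maximal monotone operators with subordinate errors, and for subdifferentials with bounded accumulated errors. The proofs give the order of growth of the iterates in terms of the resolvent.

Two questions remain open. The necessity part of Theorem 3.3 uses errors that may be unbounded. For general operators with bounded accumulated errors, our conditions are sufficient and (17) is necessary, but we have not found the exact condition. We also do not know the best exponent in Theorem 3.2.
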